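\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Normal}{\mathrm{Normal}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\VW}{\underline V}
\DeclareMathOperator{\sech}{sech}

\title{Economics of Selection with Sequential Sampling:\\ The Exact Minimax Procedure and the Price of an Unknown Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequentist economics of selection (EoS) procedures minimize the worst-case sum of expected sampling cost and expected opportunity cost. For the comparison of a normal mean with a known standard, Chick, Li, and Hong found the best one-stage procedure when the variance is known. The best sequential procedure has been known for a Wiener process, and to first order as the sampling cost vanishes. We solve the sequential problem exactly. For every sampling cost, variance, and indifference zone, there is a unique minimax procedure among all sequential procedures, and it stops when the cumulative sum leaves a fixed symmetric interval. We then remove the assumption that the variance is known or capped. One explicit procedure comes within the cost of a bounded number of observations of the known-variance optimum, simultaneously for all variances. As the variance grows, that number tends to an explicit constant $\kappa\approx1.75$, and no procedure achieves a smaller constant.

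\medskip\noindent\emph{Key words:} ranking and selection; economics of selection; expected opportunity cost; minimax procedures; sequential probability ratio test; unknown variance
\end{abstract}

\section{Introduction}

Ranking and selection (R\&S) procedures use noisy observations to choose the alternative with the largest mean. If observations and inferior choices both cost money, a procedure can be judged by the sum of the two costs. \citet{CLH} argue that such economics of selection (EoS) procedures form a class distinct from fixed-precision and fixed-budget procedures, and they develop frequentist members of the class. Their main theorem gives the one-stage sample size with the smallest worst-case expected total cost for comparing one normal mean with a known standard.

That theorem has two restrictions: the sample size is chosen in advance, and the variance is known. The sequential procedure of \citet{CLH} is a heuristic without a guarantee. Their guarantee for unknown variances needs a known cap, because the worst-case cost is otherwise infinite. We remove both restrictions for the model of their theorem.

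The closest earlier work is in sequential analysis. \citet{Maurice} derived a minimax sequential rule for this loss using Wald's approximations, which ignore the overshoot of the stopping boundary. \citet{DeGroot} proved that a symmetric sequential probability ratio test (SPRT) is minimax for the sign of the drift of a Wiener process, which has no overshoot. \citet{Adusumilli} solved the continuous-time problem for two treatments with adaptive allocation. He also showed that the solution is first-order optimal for discrete observations as the cost $c$ per observation vanishes. That result determines the optimal total cost up to $o(c^{1/3})$, a scale on which neither the overshoot nor the estimation of a variance is visible. \citet{HK} bound the total cost for many alternatives up to logarithmic factors. \citet{EV} obtain threshold-type minimax regret rules when the number of rounds of data collection is bounded.

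We make two contributions. One, we prove that a symmetric SPRT is \emph{exactly} minimax for normal observations, at all parameter values. The overshoot leaves no closed form for the cost of an SPRT, so the difficulty is to show that its least favorable configurations are a single pair of means. Two, we find the \emph{sharp} price of not knowing the variance, with upper and lower bounds that agree up to $o(c)$. To our knowledge, both results are new.

Section~\ref{sec:classes} states the problem and recalls the one-stage and continuous-time solutions. Section~\ref{sec:new} presents the new procedures, and Section~\ref{sec:num} illustrates the results numerically. Section~\ref{sec:disc} notes limitations and open questions. Proofs are in the appendix.

\section{One-Stage and Continuous-Time EoS Procedures}\label{sec:classes}

Alternative~2 has known value $0$. Alternative~1 yields independent $\Normal(\theta,\sigma^2)$ observations $X_1,X_2,\ldots$ at cost $c>0$ each. Write $S_n=X_1+\cdots+X_n$. A policy $\pi$ specifies a stopping time $N$ and a selection, and both may use independent randomization. Its expected total cost and the minimax cost are
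\[
R(\pi,\theta,\sigma)=c\,\E[N]+|\theta|\Pr(\text{incorrect selection}),\qquad
V_\delta(\sigma)=\inf_\pi\sup_{|\theta|\ge\delta}R(\pi,\theta,\sigma).
\]
Here $\delta\ge0$ is the indifference-zone (IZ) parameter, and the infimum is over all policies, which may depend on $c$, $\sigma$ and $\delta$. We drop $\sigma$ from the notation when it is fixed. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\subsection{One-Stage Procedures}

Let $z^*\approx0.7518$ be the unique maximizer of $z\Phi(-z)$ on $z\ge0$. \citet{CLH} minimize
\[
J_\delta(n)=cn+\sup_{\theta\ge\delta}\theta\,\Phi(-\theta\sqrt n/\sigma)
\]
over the fixed sample size $n$, in closed form. For $\delta=0$, their continuous optimum $n^*$ has worst-case cost $J_0(n^*)\approx0.5799\,(c\sigma^2)^{1/3}$.

\subsection{Continuous-Time Procedures}\label{sec:wiener}

Suppose that $S_n$ is replaced by a Wiener process with drift $\pm\theta$, observed until it hits $\pm s$. The expected total cost is then
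\begin{equation}\label{eq:r}
r(\theta,s)=\frac{cs}{\theta}\tanh\Big(\frac{\theta s}{\sigma^2}\Big)+\frac{\theta}{1+e^{2\theta s/\sigma^2}},\qquad r(0,s)=\frac{cs^2}{\sigma^2}.
\end{equation}
Let $A_0\approx1.1780$ be the unique positive root of $\sinh A=A(e^A-2)$. The saddle point of $r$ \citep{Maurice,DeGroot,Adusumilli} is
\[
\theta_0(\sigma)=\{A_0(e^{A_0}-1)c\sigma^2\}^{1/3}\approx1.3835\,(c\sigma^2)^{1/3},\qquad
b_0(\sigma)=\frac{\sigma^2A_0}{2\theta_0(\sigma)}\approx0.4257\,\frac{\sigma^{4/3}}{c^{1/3}}.
\]
To allow for an IZ, put $\theta_\delta=\max\{\delta,\theta_0\}$, let $A_\delta$ solve $\sinh A+A=\theta_\delta^3/(c\sigma^2)$, and set
\[
b_\delta=\frac{\sigma^2A_\delta}{2\theta_\delta},\qquad \VW_\delta(\sigma)=r(\theta_\delta,b_\delta).
\]
In particular, $\VW_0\approx0.4885\,(c\sigma^2)^{1/3}$. Appendix~\ref{app:wiener} proves the properties of $r$ that we use.

\section{New Sequential Frequentist EoS Procedures}\label{sec:new}

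\subsection{Fully Sequential, Known Variance, with a Known Standard}\label{sec:known}

For $b\ge0$, let $\pi_b$ be the policy that stops at $N_b=\inf\{n\ge1:|S_n|\ge b\}$ and selects alternative~1 if and only if $S_{N_b}\ge0$. Thus $\pi_0$ takes one observation. The cost $R(\pi_b,\theta)$ is even in $\theta$. We first identify the least favorable configurations (LFCs) of each $\pi_b$, and then optimize over all policies.

\begin{lemma}[Least favorable configurations]\label{lem:lfc}
For every $c,\sigma>0$ and $b\ge0$, there is a $\vartheta(b)\in(0,\sigma)$ such that $R(\pi_b,\theta)$ is strictly increasing in $\theta$ on $[0,\vartheta(b)]$ and strictly decreasing on $[\vartheta(b),\infty)$. Hence the LFCs of $\pi_b$ over $|\theta|\ge\delta$ are exactly $\pm\max\{\delta,\vartheta(b)\}$.
\end{lemma}

This lemma is the main step. Its proof shows that every stationary point of the cost is a strict local maximum. The tool is total positivity of the walk $|S_n|$, which \citet{Karlin} developed for absorption times.

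For $\theta>0$, let $\beta(\theta)$ be the minimizer of $R(\pi_b,\theta)$ over $b\ge0$. It is unique, and it is the boundary of the Bayes procedure for the prior with equal mass at $\pm\theta$.

\begin{theorem}[Minimax sequential EoS procedure]\label{thm:main}
Let $c,\sigma>0$ and $\delta\ge0$.
\begin{enumerate}
\item[(a)] Exactly one pair $(b^*,\theta^*)$ satisfies
\begin{equation}\label{eq:fixed}
b^*=\beta(\theta^*),\qquad\theta^*=\max\{\delta,\vartheta(b^*)\}.
\end{equation}
\item[(b)] The policy $\pi_{b^*}$ is minimax among all sequential policies:
\[
V_\delta=\sup_{|\theta|\ge\delta}R(\pi_{b^*},\theta)=R(\pi_{b^*},\theta^*).
\]
Every minimax policy agrees with $\pi_{b^*}$ almost surely.
\item[(c)] Let $\bar\theta=\max\{\delta,z^*\sigma\}$. Some one-stage procedure is minimax if and only if $c\ge\bar\theta\{\Phi(\bar\theta/\sigma)-1/2\}$, and it then takes a single observation.
\end{enumerate}
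\end{theorem}

Proofs are in Appendix~\ref{app:known}. The theorem defines \textbf{Procedure EoS-SPRT}: solve \eqref{eq:fixed}, sample until $|S_n|\ge b^*$, and select by the sign of $S_n$. For $\delta=0$, the threshold in (c) is about $0.2059\,\sigma$. At every smaller sampling cost, the procedure is strictly better in the worst case than every one-stage procedure. Its cost can be read from Section~\ref{sec:wiener} to within one observation.

\begin{corollary}[Closed-form bounds]\label{cor:bounds}
For all $c,\sigma>0$ and $\delta\ge0$, we have $\VW_\delta\le V_\delta\le\VW_\delta+c$.
\end{corollary}

\begin{remark}
Two alternatives with unknown means that are sampled in pairs fit this model. Take $X_j$ to be the difference within pair $j$, and $c$ to be the cost of a pair. Theorems~\ref{thm:main} and~\ref{thm:var} then hold within the class of paired procedures.
\end{remark}

\subsection{Fully Sequential, Unknown Variance, with No Variance Cap}\label{sec:unknown}

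Because $V_\delta(\sigma)\to\infty$ as $\sigma\to\infty$, every policy has infinite worst-case cost over all variances. We therefore ask for one policy whose worst case over $\theta$ is close to $V_\delta(\sigma)$ at each $\sigma$. This type of comparison goes back to sequential point estimation, where \citet{W77,W85} obtained second-order regrets and local minimax bounds for them.

Let $\hat\sigma_n^2$ be the unbiased sample variance of $X_1,\ldots,X_n$. Let $\rho\approx0.5826$ be the limiting mean overshoot of a standard normal random walk, which is the boundary correction of \citet{Chernoff}.

\medskip\noindent\textbf{Procedure EoS-Freeze}, denoted $\hat\pi$. Its only input is $c$.
\begin{enumerate}
\item \textbf{Phase 1.} Sample until $T=\inf\{n\ge11:|S_n|\ge(1-n^{-1/3})\,b_0(\hat\sigma_{n-1})\}$.
\item \textbf{Boundary.} Freeze $\hat\sigma=\hat\sigma_{T-1}$ and set $\hat b=\max\{b_0(\hat\sigma)-\rho\hat\sigma,\ b_0(\hat\sigma)/2\}$.
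\item \textbf{Phase 2.} Sample until $N=\inf\{n\ge T:|S_n|\ge\hat b\}$.
\item \textbf{Selection.} Select alternative~1 if and only if $S_N\ge0$.
\end{enumerate}

Put $x_0=A_0/2$, and define
\[
\kappa=\frac89\cosh(x_0)\int_{x_0}^\infty u\sech(u)\,du\approx1.75 .
\]

\begin{theorem}[Price of an unknown variance]\label{thm:var}\leavevmode
\begin{enumerate}
\item[(a)] There is a universal constant $C$ such that $\sup_\theta R(\hat\pi,\theta,\sigma)\le V_0(\sigma)+Cc$ for all $c,\sigma>0$.
\item[(b)] Fix $c>0$ and $\delta\ge0$. As $\sigma\to\infty$,
\[
V_\delta(\sigma)-\VW_0(\sigma)\to\frac c4,\qquad
\sup_{|\theta|\ge\delta}R(\hat\pi,\theta,\sigma)-V_\delta(\sigma)\to\kappa c .
\]
\item[(c)] Fix $c>0$ and $\delta\ge0$. Every policy $\pi$ that does not depend on $\sigma$ satisfies
\[
\limsup_{\sigma\to\infty}\Big\{\sup_{|\theta|\ge\delta}R(\pi,\theta,\sigma)-V_\delta(\sigma)\Big\}\ge\kappa c .
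\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. Its idea is that stopping $d$ standard deviations away from $b_0(\sigma)$ wastes the cost of about $d^2$ observations. The overshoot contributes variance $1/4$ to $d$, and the estimation of $b_0(\sigma)$ contributes $\kappa$. The proof of (c) uses only standard deviations whose ratios tend to one. The lower bound therefore persists if $\sigma$ is known to within any fixed factor larger than one.

\section{Numerical Illustration}\label{sec:num}

We use the running example of \citet{CLH}, with $\sigma=10^5$ and $\delta=2{,}000$. Table~\ref{tab} evaluates the closed forms above and involves no simulation.

\begin{table}[h]
\centering
\caption{Worst-case expected total cost, rounded. By Corollary~\ref{cor:bounds}, the cost of EoS-SPRT exceeds $\VW_\delta$ by at most $c$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
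\hline
Cost $c$ & Best one-stage, $J_\delta(n^*)$ & $\VW_\delta$ & Saving\\
\hline
$1$ & 1249 & 1053 & 16\%\\
$1/8$ & 620.8 & 474.5 & 24\%\\
$1/1000$ & 24.7 & 10.5 & 58\%\\
\hline
\end{tabular}
\end{table}

The IZ binds in the last two rows, where the saving is larger. With $c=1$, sequential stopping is worth almost 200 observations. By comparison, the limiting value of knowing the variance is less than two observations.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} settles the frequentist EoS problem for a known standard and a known variance. Its optimal procedure is Bayes for a two-point prior, so it is a sequential Bayesian procedure with an exact frequentist guarantee, a kind of result that \citet{CLH} call for. Theorem~\ref{thm:var} shows that a variance cap is not needed in this model.

Several questions remain. The constant $\kappa$ is sharp in the limit, but we have not evaluated $C$ or found the best unknown-variance procedure at finite $\sigma/c$. We have not treated adaptive allocation between two unknown alternatives. With three or more alternatives the LFC is a vector, and Lemma~\ref{lem:lfc} would need a different proof.

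\appendix
\section{Proofs and Auxiliary Results}

The subsections below follow the order of the main text. Throughout, $\xi$ is standard normal, and $\F_n$ is generated by the first $n$ observations and the policy's randomization. We often use the following \emph{overshoot bound}, which follows from log-concavity of the normal tail. If $Z\sim\Normal(m,1)$ is conditioned on $Z\ge t$, then $Z-\max\{t,m\}$ is stochastically smaller than $|\xi|$.

\subsection{Section~\ref{sec:wiener}: The continuous-time cost function}\label{app:wiener}

Writing a Bayes risk as a function of the stopped position alone is a known device \citep{WLK,BL}.

\begin{lemma}[Cost identity]\label{lem:id}
Let $\theta>0$, and let the mean be $\varepsilon\theta$, where $\varepsilon$ is a uniform random sign. If $\E N<\infty$, then
\[
\tfrac12\{R(\pi,\theta)+R(\pi,-\theta)\}\ge\E\,r(\theta,|S_N|).
\]
If $\pi$ selects by the sign of $S_N$, and $N$ is integrable and unchanged when all observations change sign, then $R(\pi,\theta)=\E_\theta\,r(\theta,|S_N|)$ for every $\theta\ge0$.
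\end{lemma}

\begin{proof}
We have $\E[\varepsilon\mid\F_N]=\tanh(\theta S_N/\sigma^2)$. Wald's identity gives
\[
\theta\,\E N=\E[\varepsilon S_N]=\E[S_N\tanh(\theta S_N/\sigma^2)].
\]
The posterior error probability is at least $1/(1+e^{2\theta|S_N|/\sigma^2})$, with equality for the sign rule. For a symmetric policy, $\theta$ and $-\theta$ give the same cost and the same law of $|S_N|$. The case $\theta=0$ is Wald's second identity.
\end{proof}

\begin{lemma}[Shape of $r$]\label{lem:r}\leavevmode
\begin{enumerate}
\item[(i)] For $\theta>0$, the function $r(\theta,\cdot)$ decreases and then increases. At its minimum, $\partial_s^2r=2c/\sigma^2$. For $\theta=\theta_\delta$, the minimum is at $b_\delta$.
\item[(ii)] The maximum of $\min_sr(\theta,s)$ over $\theta\ge\delta$ is $\VW_\delta$.
\item[(iii)] The function $r(\cdot,b_0)$ has its unique maximum on $[0,\infty)$ at $\theta_0$, where its second derivative is negative.
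\end{enumerate}
\end{lemma}

\begin{proof}
With $A=2\theta s/\sigma^2$, differentiation gives
\begin{align*}
\partial_sr&=\frac{c}{2\theta}\sech^2(A/2)\Big[\sinh A+A-\frac{\theta^3}{c\sigma^2}\Big],\\
\theta\,\partial_\theta r-s\,\partial_sr&=\frac{c\sigma^2}{\theta^2(1+e^A)}\Big[\frac{\theta^3}{c\sigma^2}-A(e^A-1)\Big].
\end{align*}
The first line proves (i). Along the minimizing curve, $A$ increases with $\theta$, and $\partial_\theta r$ has the sign of $2-(e^A-A^{-1}\sinh A)$. The term in parentheses is a power series with nonnegative coefficients, and it increases from $0$ to $\infty$. So the sign changes once, from positive to negative, at $A_0$. This proves (ii), and it shows that $\theta_0$ is a stationary point of $r(\cdot,b_0)$.

For (iii), put $x=\theta b_0/\sigma^2$. Then $r(\theta,b_0)$ is a positive multiple of $M(x)+\ell x\alpha(x)$ for a constant $\ell>0$, where
\[
\alpha(x)=\frac1{1+e^{2x}},\qquad M(x)=\frac{\tanh x}{x}=\sum_{j\ge1}\frac2{x^2+a_j^2},\qquad a_j=(j-\tfrac12)\pi .
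\]
For $x>0$, each term $t$ of the sum satisfies $t''/(-t')=4x/(x^2+a_j^2)-1/x<2$. Hence $M''<-2M'$. Also $\omega=-\alpha'/\alpha\ge1$ and $\alpha''\le\alpha\omega^2$. At a stationary point, $\ell\alpha(1-x\omega)=-M'$, so the second derivative is at most
\[
M''-2\omega\ell\alpha(1-x\omega)=M''+2\omega M'<0 .
\]
Every stationary point in $(0,\infty)$ is thus a strict local maximum, so there is only one.
\end{proof}

\subsection{Section~\ref{sec:known}: Fully sequential, known variance}\label{app:known}

\begin{proof}[Proof of Lemma~\ref{lem:lfc}]
Rescale so that $\sigma=1$. For $b=0$, the cost is $c+\theta\Phi(-\theta)$. The second term is strictly log-concave on $(0,\infty)$, with mode $z^*<1$.

Now fix $b>0$, and write $N=N_b$. Put
\[
\alpha(\theta)=\Pr\nolimits_\theta(S_N\le-b),\qquad p_n(\theta)=\Pr\nolimits_\theta(N>n),\qquad M(\theta)=\E_\theta N=1+\sum_{n\ge1}p_n(\theta).
\]
For $\theta\ge0$ the cost is $R=cM+\theta\alpha$. Because $p_n\le\Pr(|\xi|<b)^n$ for every $\theta$, the series for $M$ and $\alpha$ may be differentiated termwise. Fix $\theta>0$, and put $z=e^{-\theta^2/2}$. Let $Q$ be $\Pr_\theta$ conditioned on the error event $\{S_N\le-b\}$, and let $m=\E_QN$.

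\emph{Step 1: log-concavity of exit times.} For $x,y\ge0$, let
\[
K(x,y)=\phi(y-x)+\phi(y+x)=2\phi(y)e^{-x^2/2}\cosh(xy).
\]
Define $f_1(y)=K(0,y)$ and $f_{n+1}(y)=\int_0^bf_n(x)K(x,y)\,dx$ for $y\ge0$. Under $\Pr_\theta$, the density of $S_n$ on the event $\{N\ge n\}$ is
\begin{equation}\label{eq:dens}
\tfrac12z^ne^{\theta y}f_n(|y|),\qquad y\in\mathbb R .
\end{equation}

We claim that $\gamma_n=f_{n+1}/f_n$ is nondecreasing on $[0,\infty)$. For $n=1$, this holds because $K(x,y)/K(0,y)$ is nondecreasing in $y$. Next, $\gamma_{n+1}(y)$ is the average of $\gamma_n(x)$ over $x\in[0,b]$ with weights proportional to $f_n(x)K(x,y)$. These weights increase with $y$ in likelihood ratio order, since $\cosh(xy')/\cosh(xy)$ is nondecreasing in $x$ for $y'>y$. The claim follows by induction.

The same average shows that $\gamma_{n+1}\le\gamma_n(b)$ everywhere. Hence $g_n=\int_b^\infty e^{-\theta y}f_n(y)\,dy$ satisfies
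\[
\frac{g_{n+2}}{g_{n+1}}\le\gamma_n(b)\le\frac{g_{n+1}}{g_n},\qquad\text{and also}\quad\gamma_{n+1}(b)\le\gamma_n(b).
\]
By \eqref{eq:dens}, $Q(N=n)$ is proportional to $z^ng_n$. Let $J$ be a random variable with $\Pr(J=n)$ proportional to $z^nf_n(b)$, $n\ge1$. The display shows that both mass functions are log-concave, and that $J$ is smaller than $N$ in likelihood ratio order. In particular, $\E J\le m$.

A variable $Y$ on $\{1,2,\ldots\}$ with a log-concave mass function satisfies $\Pr(Y>i+j)\le\Pr(Y>i)\Pr(Y>j)$. Summing over $i,j\ge0$ gives $\E[Y(Y+1)]/2\le(\E Y)^2$. Therefore
\begin{equation}\label{eq:nbu}
\Var_QN\le m(m-1),\qquad \E J^2/\E J\le2m-1 .
\end{equation}

\emph{Step 2: the error probability.} Let $W=|S_N|+\theta N$ and $\omega=\E_QW$, so that
\begin{equation}\label{eq:omega}
\omega\ge b+\theta m .
\end{equation}
The score $S_N-N\theta$ equals $-W$ on the error event. Thus $\alpha'=-\alpha\omega$ and $\alpha''=\alpha\,\E_Q[W^2-N]$. The overshoot bound gives $\Var_Q|S_N|\le\E_Q(|S_N|-b)^2\le1$. By \eqref{eq:nbu} and the Cauchy--Schwarz inequality,
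\[
\Var_QW\le\big(1+\sqrt{m-1}\cdot\theta\sqrt m\big)^2\le m(1+\theta^2m).
\]
Together with \eqref{eq:omega}, this yields
\begin{equation}\label{eq:alpha}
\alpha''\le\alpha(\omega^2+\theta^2m^2)\le2\alpha\omega^2 .
\end{equation}

\emph{Step 3: a convolution formula for $p_n'$.} The quantity $p_n$ is the probability that a driftless walk lies in $(-b-j\theta,\,b-j\theta)$ at each time $j\le n$. Let $q_i(x)=\Pr_\theta(|x+S_l|<b\text{ for }1\le l\le i)$, with $q_0=1$. Differentiate the $2n$ limits of integration, and use \eqref{eq:dens} and the Markov property. This gives
\begin{equation}\label{eq:conv}
-p_n'=\sum_{j=1}^njz^jf_j(b)\,d_{n-j}(b),\qquad d_i(x)=\tfrac12\{e^{\theta x}q_i(x)-e^{-\theta x}q_i(-x)\}.
\end{equation}
Here $d_0(x)=\sinh(\theta x)$, and conditioning on the first step gives
\[
d_{i+1}(x)=z\int_0^b\{\phi(y-x)-\phi(y+x)\}\,d_i(y)\,dy .
\]
The kernel $z\{\phi(y-x)-\phi(y+x)\}\sinh(\theta y)/\sinh(\theta x)$ is positive and integrates to one over $y>0$. Let $(Y_l)$ be the Markov chain on $(0,\infty)$ with this kernel, which is a Doob transform of the walk. Then
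\[
d_i(b)=\sinh(\theta b)\Pr(Y_1,\ldots,Y_i<b\mid Y_0=b)>0 .
\]
In particular, $p_n'<0$ for every $n\ge1$, and $M'<0$.

Given $Y_0=x$, the density of $Y_l$ is proportional to $e^{-y^2/(2l)}\sinh(xy/l)\sinh(\theta y)$. Its ratio to $y^2e^{-y^2/(2l)}$ increases in $y$, so $Y_l^2$ is stochastically larger than $l\chi_3^2$. For every starting point, therefore,
\[
\sum_{l\ge1}\Pr(Y_l<b)\le\E[b^2/\chi_3^2]=b^2 .
\]
By the Markov property, $\sum_{l\ge1}d_{i+l}(b)\le b^2d_i(b)$. Summing over $i\ge0$ gives $\sum_ii\,d_i(b)\le b^2\sum_id_i(b)$. Means add under convolution, so \eqref{eq:conv} and \eqref{eq:nbu} imply
\begin{equation}\label{eq:mean}
\frac{\sum_nn(-p_n')}{\sum_n(-p_n')}=\frac{\E J^2}{\E J}+\frac{\sum_ii\,d_i(b)}{\sum_id_i(b)}<2m+b^2 .
\end{equation}

\emph{Step 4: the expected sample size.} The event $\{N>n\}$ is a convex set in $(X_1,\ldots,X_n)$. Marginals of log-concave functions are log-concave \citep{Prekopa}, so $p_n$ is log-concave in $\theta$. That is, $p_n''\le(p_n')^2/p_n$. By \eqref{eq:dens}, $\E_\theta[S_n;N>n]\ge0$, so
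\[
0<-p_n'=\E_\theta[n\theta-S_n;N>n]\le n\theta p_n .
\]
Thus $p_n''\le n\theta(-p_n')$. Summing over $n$ and using \eqref{eq:mean},
\begin{equation}\label{eq:M}
M''<(2\theta m+\theta b^2)(-M').
\end{equation}

\emph{Step 5: stationary points.} We have $R'=cM'+\alpha(1-\theta\omega)$. Suppose that $R'(\theta)=0$. Then $\alpha(1-\theta\omega)=-cM'>0$, so $\theta b\le\theta\omega<1$. By \eqref{eq:omega} and \eqref{eq:M}, $M''<-2\omega M'$. By \eqref{eq:alpha},
\[
R''=cM''+2\alpha'+\theta\alpha''\le cM''-2\omega\alpha(1-\theta\omega)=c(M''+2\omega M')<0 .
\]
Every positive stationary point is a strict local maximum, so there is at most one. Since $M$ is even, $R'(0+)=\alpha(0)=1/2$. For $\theta\ge1$ we have $\theta\omega\ge\theta^2m\ge1$, so $R'<0$. Hence $R'$ changes sign exactly once, at a point of $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Pr(N=0)>0$, that event and the selection made on it do not depend on $\theta$, so the worst-case cost is infinite. We therefore consider only policies with $N\ge1$.

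\emph{The Bayes problem.} Fix $\theta>0$, and let the mean be $\pm\theta$. Let $p$ be the current probability of the positive sign, $p'$ its value after one more observation, and $g(p)=\theta\min\{p,1-p\}$. We use the following classical facts \citep{ABG,WW}. The minimal Bayes cost $w$ satisfies $w=\min\{g,\tilde w\}$, where $\tilde w(p)=c+\E w(p')$ is continuous, concave, symmetric about $1/2$, and equal to $c$ at $0$. A policy is optimal if and only if, almost surely, it stops when $g<\tilde w$, continues when $g>\tilde w$, and selects a most probable sign. Under the constraint $N\ge1$, these conditions apply from time~1 on.

On $[0,1/2]$, the function $\tilde w-g$ is concave and positive at $0$. It therefore has at most one zero, and it is negative after that zero. The posterior log-odds under equal prior masses are $2\theta S_n/\sigma^2$, which have a continuous distribution. So the Bayes policy with $N\ge1$ is almost surely unique and equals $\pi_{\beta(\theta)}$ for some finite $\beta(\theta)\ge0$. Different boundaries give different stopping times with positive probability, so $\beta(\theta)$ is the unique minimizer of $R(\pi_b,\theta)$.

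The one-step gain $g(p)-\E g(p')$ is nonnegative and convex on $[0,1/2]$, and it vanishes at $0$. Its maximum is thus its value at $1/2$, namely $\theta\{\Phi(\theta/\sigma)-1/2\}$. If $c$ is smaller than this, then $\tilde w(1/2)<g(1/2)$. Otherwise, $cn+g$ is a submartingale along the posterior process, so $w=g$. Hence
\begin{equation}\label{eq:zero}
\beta(\theta)=0\iff c\ge\theta\{\Phi(\theta/\sigma)-1/2\}.
\end{equation}

\emph{A fixed point.} By dominated convergence and the geometric tail of $N_b$, the cost $R(\pi_b,\theta)$ is jointly continuous. It tends to infinity as $b\to\infty$, locally uniformly in $\theta$. The unique optimizers $\beta$ and $\vartheta$ are therefore continuous. The continuous map $\theta\mapsto\max\{\delta,\vartheta(\beta(\theta))\}$ is bounded, and by \eqref{eq:zero} it equals $\bar\theta>0$ for $\theta\le2c$. It thus has a fixed point $\theta^*>0$, which gives a solution of \eqref{eq:fixed}.

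\emph{Optimality and uniqueness.} Take any solution of \eqref{eq:fixed} and any policy $\pi$ with $N\ge1$. Then
\[
\sup_{|\theta|\ge\delta}R(\pi,\theta)\ge\tfrac12\{R(\pi,\theta^*)+R(\pi,-\theta^*)\}\ge R(\pi_{b^*},\theta^*)=\sup_{|\theta|\ge\delta}R(\pi_{b^*},\theta),
\]
where the equality is Lemma~\ref{lem:lfc}. So $\pi_{b^*}$ is minimax. Any minimax policy gives equality throughout, so it is Bayes and agrees with $\pi_{b^*}$ almost surely. This holds under every $\theta$, because the laws are equivalent on each $\F_n$. It follows that $b^*$ is unique, and hence so is $\theta^*$. This proves (a) and (b).

If $b^*>0$, then $N_{b^*}$ is unbounded, so no one-stage procedure is minimax. By (a), $b^*=0$ if and only if $\beta(\bar\theta)=0$. Now (c) follows from \eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Lemmas~\ref{lem:id} and~\ref{lem:r}(i), applied at $\theta_\delta$, give the lower bound. For the upper bound, interpolate $S_n$ with independent Brownian bridges, whose law does not involve $\theta$. This produces a Wiener process with drift $\theta$. Let $\tau$ be its hitting time of $\pm s$, where $s>0$. The randomized policy that stops at $\lceil\tau\rceil$ and selects by the side that was hit costs at most $r(|\theta|,s)+c$. Since $V_\delta$ is the Bayes cost at $\pm\theta^*$, Lemma~\ref{lem:r}(ii) gives $V_\delta\le\min_sr(\theta^*,s)+c\le\VW_\delta+c$.
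\end{proof}

\subsection{Section~\ref{sec:unknown}: Fully sequential, unknown variance}\label{app:unknown}

We use standard facts about the driftless standard normal walk; see \citet[Chapters XI and XII]{Feller} and \citet[Chapters VIII and X]{Siegmund}. Its first ascending ladder height $H$ has all moments, and $\E H=1/\sqrt2$. Its overshoot of a high level converges, with all moments, to a variable $\mathcal O$ with density $\Pr(H>y)/\E H$ and mean $\rho=\E H^2/(2\E H)$. With $Pf(y)=\E f(y+\xi)$ and $P_\pm f(y)=\E f(y\pm H)$, the Wiener--Hopf factorization is
\[
I-P=(I-P_-)(I-P_+).
\]
It implies $|\E e^{it\mathcal O}|^2=2(1-e^{-t^2/2})/t^2$, which gives the known value $\Var\,\mathcal O=1/4$.

The next lemma shows that no stopping rule aims more accurately than this. The use of ladder heights for such stopping problems is due to \citet{DLT} and \citet{WLK}. For $\nu\ge0$, define
\[
\psi_0(y,\nu)=(y^+)^2,\qquad\psi_{L+1}(y,\nu)=\min\{y^2+\nu,\ P\psi_L(y,\nu)\},
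\]
where $P$ acts on $y$. Thus $\psi_L$ is the optimal cost for a driftless walk $(Y_j)$ started at $y$, when stopping at $j<L$ costs $Y_j^2+\nu$ and reaching time $L$ costs $(Y_L^+)^2$.

\begin{lemma}[Stopping near a target]\label{lem:park}
For each $\eta>0$ there is a $y_\eta<0$ with the following property. On any compact subset of $(-\infty,y_\eta]\times[0,\infty)$, we have $\psi_L(y,\nu)\ge1/4+\nu-2\eta$ for all large $L$.
\end{lemma}

\begin{proof}
Let $h(y)$ be the expected square of the walk started at $y$, at the first time $j\ge0$ that it is at least $-\rho$. We have $\E(y+H)^2-y^2=2(y+\rho)\E H$. So the squared ladder process is a supermartingale until that time, and $h(y)\le y^2$, with equality for $y\ge-\rho$. Also $h(y)\to\Var\,\mathcal O=1/4$ as $y\to-\infty$. Hence $h(y)-(y^+)^2$ is bounded.

Next, $(P_+-I)h(y)=2(y+\rho)^+\E H$ is nondecreasing in $y$. The factorization then gives $Ph\ge h$, with strict inequality for $y>-\rho$.

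Fix $\nu$. By Jensen's inequality and induction, $\psi_L$ increases to a limit $\psi\ge(y^+)^2$ with $\psi=\min\{y^2+\nu,P\psi\}$. The function $d=(h+\nu-\psi)^+$ is bounded and satisfies $d\le Pd$. So $d$ converges almost surely along the walk. The walk visits every set of positive measure infinitely often, so $d$ equals a constant almost everywhere. If that constant were positive, then $\psi=P\psi$, and hence $h=Ph$, almost everywhere, which is false. Thus $d\le Pd=0$, that is, $\psi\ge h+\nu$.

Choose $y_\eta<0$ so that $h\ge1/4-\eta$ on $(-\infty,y_\eta]$. There, the continuous functions $\min\{\psi_L-\nu,\,1/4-\eta\}$ increase to $1/4-\eta$. Dini's theorem makes the convergence uniform on compact sets.
\end{proof}

We now fix the scaling. Let $B=b_0(\sigma)/\sigma$. Then $\sigma/c=\ell B^3$ for a universal constant $\ell$, and
\[
r(\theta,s)=cB^2\,G\Big(\frac{\theta B}{\sigma},\frac{s}{b_0}\Big),\qquad G(x,y)=\frac{y\tanh(xy)}{x}+\frac{\ell x}{1+e^{2xy}} .
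\]
Put $G_0=G(x_0,1)$, so that $\VW_0=cB^2G_0$. By Lemma~\ref{lem:r}, $G_y(x_0,1)=0$ and $G_{yy}(x_0,1)=2$. Moreover, $G(\cdot,1)$ has its unique maximum at $x_0$, with $G_{xx}(x_0,1)<0$.

Let $\tau$ be the exit time from $(-1,1)$ of a standard Wiener process with drift $x_0$. Integrating $\E e^{-t\tau}=\cosh(x_0)/\cosh\sqrt{x_0^2+2t}$ over $t>0$ gives
\[
\kappa=\tfrac89\,\E[1/\tau].
\]

\begin{proof}[Proof of Theorem~\ref{thm:var}: upper bounds]
By symmetry, take $\theta\ge0$. Divide all observations and boundaries by $\sigma$, and put $\mu=\theta/\sigma$ and $x=\mu B$. Let $v_n$ be the rescaled sample variance. The rescaled value of $b_0(\hat\sigma_n)$ is $a_n=Bv_n^{2/3}$. Write $a=a_{T-1}$. The letter $C$ denotes universal constants.

Let $\underline v$ and $\overline v$ be the infimum and supremum of $v_n$ over $n\ge10$. The sequence $v_n$ is a reverse martingale whose law does not depend on $\mu$, and $9v_{10}\sim\chi_9^2$. Doob's inequality, applied to $1/v_n$ and to $|v_n-1|$, gives
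\begin{equation}\label{eq:doob}
\E\,\underline v^{-4}<\infty,\qquad\E\sup_{n\ge m}|v_n-1|^p\le C_p\,m^{-p/2}\quad(p\ge2,\ m\ge10).
\end{equation}

\emph{Step 1: a bound for all parameters.} Let $\tau_t=\inf\{n\ge11:|S_n|\ge t\}$. From any point of $(-t,t)$, the walk is outside that interval after $\lceil\min\{4t^2,2t/\mu\}\rceil$ steps with probability at least $1/2$. So $(\E\tau_t^2)^{1/2}\le C(1+\min\{t^2,t/\mu\})$. On the event $\{j-1<\overline v^{2/3}\le j\}$ we have $N\le\tau_{jB}$. Summing over $j\ge1$ with the Cauchy--Schwarz inequality and \eqref{eq:doob},
\[
\E N\le C(1+B^2\min\{1,1/x\}).
\]
For $\mu>0$, the variable $\Gamma=\sup_{n\ge0}(-S_n)$ satisfies $\Pr(\Gamma\ge t)\le e^{-2\mu t}$. An incorrect selection requires $\Gamma\ge B\underline v^{2/3}/2$, so its probability is at most $4B^{-2}\E[\Gamma^2\underline v^{-4/3}]\le C/x^2$. Since $\theta/c=\ell B^2x$,
\begin{equation}\label{eq:crude}
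R(\hat\pi,\theta,\sigma)/c\le C(1+B^2\min\{1,1/x\}).
\end{equation}
Choose a constant $\bar x>x_0$ such that the right side is below $B^2G_0$ whenever $x\ge\bar x$ and $B$ is large. In Steps 2--4, we let $B\to\infty$ with $x\le\bar x$.

\emph{Step 2: $D=|S_N|-B$ has a bounded fourth moment.} If $T\le m$, then $\underline v^{-2/3}\max_{n\le m}|S_n|\ge B/2$. For $m\le B^2$ we have $m\mu\le\bar x\sqrt m$. Markov's inequality for the fifth power, followed by H\"older's inequality with exponents $6/5$ and $6$, gives
\begin{equation}\label{eq:early}
\Pr(T\le m)\le C(m/B^2)^{5/2}.
\end{equation}
Split according to $m<T\le2m$, for $m=10,20,40,\ldots$. By H\"older's inequality, \eqref{eq:doob} and \eqref{eq:early},
\[
\E(v_{T-1}-1)^4\le C\sum_mm^{-2}\min\{1,(m/B^2)^{9/4}\}\le CB^{-4}.
\]
We have $|a-B|\le B|v_{T-1}-1|$ and $0\le a-\hat b\le\rho\,\overline v^{1/2}$. So $a-B$ and $\hat b-B$ have bounded fourth moments.

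Since $|S_N|\ge\hat b$, it remains to bound $(|S_N|-a)^+$. The sum of squares $(n-1)v_n$ is nondecreasing, so
\begin{equation}\label{eq:slow}
a_{n-1}\ge\{1-1/(n-2)\}\,a_{n-2}.
\end{equation}
Hence $|S_{n-1}|\le a_{n-1}$ on $\{T\ge n\}$ for $n\ge12$. Condition on $\F_{n-1}$ and on $T=n$. The overshoot bound shows that $(|S_T|-a-\mu)^+$ is then stochastically smaller than $|\xi|$. The same holds for $(|S_N|-a-\mu)^+$ given $N=n>T$. On $\{T=11\}$, we use that $S_{11}$ has bounded moments. Thus $\E D^4\le C$.

\emph{Step 3: the limit of $D$ when $x\to x_0$.} The variables $X_j-\mu$ and $(X_j-\mu)^2-1$ are uncorrelated. By Donsker's theorem,
\[
\frac1B\Big(S_{\lfloor B^2t\rfloor},\ \sum_{j\le B^2t}\{(X_j-\mu)^2-1\}\Big)\Rightarrow\big(\mathcal W(t)+x_0t,\ \sqrt2\,\mathcal W'(t)\big),
\]
where $\mathcal W$ and $\mathcal W'$ are independent standard Wiener processes. For any $\epsilon>0$, the Phase~1 boundary divided by $B$ tends to $1$ in probability, uniformly over $n\ge\epsilon B^2$. With \eqref{eq:early}, this gives jointly
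\[
T/B^2\Rightarrow\tau,\qquad a-B\Rightarrow\tfrac23\sqrt2\,\mathcal W'(\tau)/\tau,\qquad\hat b=a-\rho+o_P(1).
\]
The second limit has mean $0$ and variance $\frac89\E[1/\tau]=\kappa$.

By \eqref{eq:slow} and the overshoot bound, $|S_T|=(1-T^{-1/3})a+O_P(1)$. So the remaining distance $\hat b-|S_T|$ is of exact order $B^{1/3}$ in probability. With probability tending to one, a driftless walk covers this distance within $\lfloor B\rfloor$ steps and does not reach the opposite boundary. Over those steps, the drift changes the law by $O(\mu\sqrt B)=o(1)$ in total variation. Hence the conditional law of $|S_N|-\hat b$ given $\F_T$ converges in probability to that of $\mathcal O$. It follows that
\[
D\Rightarrow\tfrac23\sqrt2\,\mathcal W'(\tau)/\tau+(\mathcal O-\rho),
\]
with independent summands. By Step~2, $\E D\to0$ and $\E D^2\to\kappa+1/4$.

\emph{Step 4: the worst case over $\theta$.} By Lemma~\ref{lem:id}, $R/c=B^2\,\E G(x,1+D/B)$. By compactness, it suffices to consider sequences along which $x$ converges. Suppose that the limit is $x_\infty\ne x_0$. Step~2 and the bound $G\le y^2+\ell x$ give $\E G\to G(x_\infty,1)<G_0$, so $R/c-B^2G_0\to-\infty$.

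Now let $x\to x_0$. The derivative $G_{yy}$ is continuous and bounded for $x$ near $x_0$ and $y\ge0$. Taylor's theorem and Step~2 give
\[
R/c-B^2G_0=B^2\{G(x,1)-G_0\}+B\,G_y(x,1)\,\E D+\E D^2+o(1).
\]
The first two terms on the right vanish at $x=x_0$. In general, their sum is at most
\[
-C^{-1}B^2(x-x_0)^2+CB|x-x_0|\,|\E D|\le C^3(\E D)^2\to0 .
\]
Since $\theta_0(\sigma)\ge\delta$ for large $\sigma$, we conclude that
\begin{equation}\label{eq:upper}
\frac1c\Big\{\sup_{|\theta|\ge\delta}R(\hat\pi,\theta,\sigma)-\VW_0(\sigma)\Big\}\to\kappa+\frac14 .
\end{equation}

For $\delta=0$, the left side of \eqref{eq:upper} depends only on $B$. By \eqref{eq:crude}, it is bounded above on bounded sets of $B$, and hence everywhere. Together with $\VW_0\le V_0$, this proves (a).

When $\sigma$ is known, run the same procedure with $v_n\equiv1$. Then $a=B$, and the same steps give
\begin{equation}\label{eq:upperknown}
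\limsup_{\sigma\to\infty}\{V_\delta(\sigma)-\VW_0(\sigma)\}\le c/4 .
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}: lower bounds]
Fix $\lambda>0$. Let $\sigma_*\to\infty$, and put $B=b_0(\sigma_*)/\sigma_*$. For $|u|\le\lambda$, let $\sigma_u=\sigma_*(1+u/B)^{3/4}$. Then $b_0(\sigma_u)=\sigma_*(B+u)$, and $B_u:=b_0(\sigma_u)/\sigma_u=B(1+u/B)^{1/4}$.

Draw $U$ from a fixed prior $\Pi$ on $[-\lambda,\lambda]$, and draw an independent uniform sign $\varepsilon$. Let the observations have standard deviation $\sigma_U$ and mean $\theta=\varepsilon\theta_0(\sigma_U)$. For large $B$, we have $|\theta|\ge\delta$. Consider any policy $\pi$ with finite average cost, which may depend on $\sigma_*$ and $\Pi$.

Divide the observations by $\sigma_*$, regard them as continuing after time $N$, and put $Y_n=|S_n|-B$. By Lemma~\ref{lem:id},
\begin{equation}\label{eq:excess}
\frac1c\,\E\big[R(\pi,\theta,\sigma_U)-\VW_0(\sigma_U)\big]\ge\E\,e_U(Y_N),\qquad
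e_u(y)=B_u^2\Big\{G\Big(x_0,\frac{B+y}{B+u}\Big)-G_0\Big\}.
\end{equation}
By Lemma~\ref{lem:r}(i), $e_u$ is nonnegative, decreasing for $y<u$, and increasing for $y>u$. Also $e_u(y)\to(y-u)^2$, uniformly in $u$ and in bounded $y$.

\emph{Step 1: a bound for late stopping.} Let $e_u^+(y)=e_u(y)\ind\{y>u\}$, and let $p_n=\Pr(\varepsilon=1\mid U,\F_n)$. As a function of $p=p_n$, the cost \eqref{eq:r} at the current position is
\[
\frac{c\sigma_U^2}{2\theta^2}(2p-1)\log\frac p{1-p}+|\theta|\min\{p,1-p\}.
\]
This function is symmetric about $1/2$ and convex on $[1/2,1)$. Replacing it by its minimum value between its two minimizers gives a convex function on $(0,1)$. So, given $U$, the variable $e_U^+(Y_n)$ is a convex function of the bounded martingale $p_n$. For any finite stopping time $T'$, Jensen's inequality gives
\begin{equation}\label{eq:late}
\E[e_U(Y_N)\mid U,\F_{T'}]\ge e_U^+(Y_{T'})\quad\text{on }\{N\ge T'\}.
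\end{equation}

\emph{Step 2: the two sources of error add.} Fix $\eta\in(0,1/8)$, and take $y_\eta$ from Lemma~\ref{lem:park}. For a constant $K$, define
\[
T=\inf\{n\ge1:Y_n\ge-K\},\qquad\hat U=\E[U\mid\F_T],\qquad\nu=\Var(U\mid\F_T)\le\lambda^2 .
\]
By the overshoot bound, we can fix $K>\lambda+\sqrt{1+\lambda^2}$ so that the event $\mathcal A=\{Y_T\le y_\eta-\lambda\}$ has probability at least $1-\eta$ for all large $B$. On $\mathcal A$, the pair $(Y_T-\hat U,\nu)$ lies in $[-K-\lambda,y_\eta]\times[0,\lambda^2]$. Fix an $L$ for which the conclusion of Lemma~\ref{lem:park} holds on this set.

On $\{N<T\}$, we have $e_U(Y_N)\ge e_U(-K)\ge1/4+\nu$ for all large $B$.

Let $\mathcal A'=\mathcal A\cap\{N\ge T\}$, which belongs to $\F_T$. By \eqref{eq:late} at time $T+L$,
\[
\E[e_U(Y_N);\mathcal A']\ge\E\big[e_U(Y_N)\ind\{N<T+L\}+e_U^+(Y_{T+L})\ind\{N\ge T+L\};\mathcal A'\big].
\]
Given $(U,\varepsilon,\F_T)$, the next $L$ observations are within $o(1)$ in total variation of independent standard normals, uniformly. Let $\E'$ denote expectation when they are replaced by such normals, independent of $(U,\varepsilon,\F_T)$. Restrict the nonnegative integrand to the event that these $L$ observations are bounded by a constant. Let $B\to\infty$, and then let the constant grow. Since $Y_T$ and $U$ are bounded on $\mathcal A'$, this shows that the right side is at least
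\[
\E'\big[(Y_N'-U)^2\ind\{N<T+L\}+\{(Y_{T+L}'-U)^+\}^2\ind\{N\ge T+L\};\mathcal A'\big]-o(1),
\]
where $Y_{T+j}'=Y_T+\operatorname{sign}(S_T)(S_{T+j}-S_T)$.

Under $\E'$, the process $Y'$ is a driftless standard normal walk, and the posterior of $U$ does not change after time $T$. Averaging over that posterior turns the first square into $(Y_N'-\hat U)^2+\nu$. By Jensen's inequality, it turns the second into at least $\{(Y_{T+L}'-\hat U)^+\}^2$. The last expectation is therefore at least $\E[\psi_L(Y_T-\hat U,\nu);\mathcal A']$.

Combining the two events and using Lemma~\ref{lem:park},
\begin{equation}\label{eq:add}
\E\,e_U(Y_N)\ge\E[\tfrac14+\nu-2\eta;\mathcal A]-o(1)\ge\tfrac14+\E\nu-\eta(3+\lambda^2)-o(1).
\end{equation}
The error term does not depend on the policy.

First take $\Pi$ to be the point mass at $0$, and let $\eta\downarrow0$. Then \eqref{eq:excess} and \eqref{eq:add} give $\liminf\{V_\delta-\VW_0\}\ge c/4$. With \eqref{eq:upper} and \eqref{eq:upperknown}, this proves (b).

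\emph{Step 3: the posterior variance.} Now let $\Pi$ have density $\lambda^{-1}\cos^2\{\pi u/(2\lambda)\}$, whose Fisher information is $\pi^2/\lambda^2$. Given $U=u$, and with $q=(1+u/B)^{3/2}$, the first $n$ observations have density
\[
(2\pi q)^{-n/2}\exp\Big(-\frac1{2q}\sum_{j\le n}X_j^2\Big)\cosh\Big(\frac{x_0S_n}{B+u}\Big)\exp\Big(-\frac{nx_0^2}{2B_u^2}\Big).
\]
Let $\Lambda_u$ be the likelihood ratio of $U=u$ to $U=0$ on $\F_T$. Under $U=0$, we have $T=O_P(B^2)$ and $|S_T|/B\to1$ in probability. The last two factors of the density thus contribute $o_P(1)$ to $\log\Lambda_u$. Expanding the other two gives, uniformly in $|u|\le\lambda$,
\[
\log\Lambda_u=u\,\frac3{4B}\sum_{j\le T}(X_j^2-1)-\frac{u^2}2\cdot\frac{9T}{8B^2}+o_P(1).
\]
By Donsker's theorem, as in the upper bound, this converges in law to $u\sqrt{\mathcal J}\,\xi-u^2\mathcal J/2$, where $\mathcal J=9\tau/8$ is independent of $\xi$.

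We have
\[
\E\nu=\E\Big[\min_t\int(u-t)^2\Lambda_u\,\Pi(du)\,\Big|\,U=0\Big].
\]
The quantity in brackets is a nonnegative continuous functional of $\Lambda$. By Fatou's lemma, $\liminf\E\nu$ is at least its expectation under the limit law. Given $\mathcal J$, that expectation is the Bayes squared-error risk for estimating $U$ from one $\Normal(U,1/\mathcal J)$ observation. The van Trees inequality \citep{GL} bounds such a risk below by the reciprocal of the sum of the sample and prior Fisher informations. Hence
\[
\liminf\E\nu\ge\E\Big[\frac1{9\tau/8+\pi^2/\lambda^2}\Big].
\]

\emph{Step 4: conclusion.} Let $\pi$ be a policy that does not depend on $\sigma$. We may assume that the limit superior in (c) is finite. A supremum is at least an average, and $\sigma_u\to\infty$ uniformly in $u$. So \eqref{eq:excess}, \eqref{eq:add} and Step~3 give, after letting $\eta\downarrow0$,
\[
\limsup_{\sigma\to\infty}\frac1c\Big\{\sup_{|\theta|\ge\delta}R(\pi,\theta,\sigma)-\VW_0(\sigma)\Big\}\ge\frac14+\E\Big[\frac1{9\tau/8+\pi^2/\lambda^2}\Big].
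\]
As $\lambda\to\infty$, the right side increases to $1/4+\kappa$. Since $V_\delta-\VW_0\to c/4$ by (b), this proves (c).
\end{proof}

\end{document}
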